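# The Regret Frontier of Multi-scale Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adversarial bandits in which each arm has its own known reward range. For rewards in $[0,U_i]$, we determine up to a universal constant which vectors of arm-specific regrets can be guaranteed against an adaptive adversary. The result holds for all ranges and horizons. The answer consists of an exploration budget and two Kraft-type inequalities over the scales, which are redundant when the ranges are equal. One hierarchical algorithm attains the whole frontier. It also yields the minimax regret, up to a universal constant, for arbitrary intervals $[L_i,U_i]$ and every horizon. This minimax rate is the same for stochastic, oblivious and adaptive adversaries.

## 1 INTRODUCTION

In many sequential decisions the actions pay on different scales. A seller who posts a price earns at most that price, and does not see what other prices would have earned. Rescaling every reward by the largest range discards this structure.

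Yang, Chen, Hajiesmaili, Herbster and Towsley [1] showed that the whole profile of ranges matters under full information. For example, two experts with ranges $[0,U_1]$ and $[0,U_2]$ have regret of order $\sqrt{U_1U_2T}$. They asked for tight bounds in general, and whether a hierarchical policy can improve the regret under bandit feedback.

We answer the bandit question in a stronger form. A multi-scale learner usually wants a different guarantee against each arm. We therefore ask which vectors of guarantees are possible. The minimax regret is one point on this frontier.

### 1.1 Contributions

*A hierarchical algorithm.* Our algorithm, `HLink`, groups arms by the amount of exploration they require. Its potential function links each arm to its group, and each group to the other arms.

*Regret results for nonnegative rewards.* Three explicit conditions are necessary and sufficient, up to a universal constant, for a vector of regrets to be achievable (Theorems 1 and 2). Two of them describe a cost that accumulates across scales and can force a factor $\sqrt{\log\log T}$.

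*Regret results for general intervals.* Normalize so that $\max_iL_i=0$ and $U_1\ge\dots\ge U_K\ge0$. Theorem 4 gives the minimax regret for every $T$. For long horizons it is
$$\Theta\Bigg(\sqrt{T\Big(\sum_jU_j|L_j|+U_1U_2+\max_{k\ge2}kU_k^2\Big)}\Bigg).$$
Theorem 3 extends the frontier to general intervals under an additional hypothesis on the targets.

## 2 THE MULTI-SCALE BANDIT PROBLEM

### 2.1 The model

There are $K\ge2$ arms and $T$ rounds. The learner knows $T$ and the ranges. In round $t$ the adversary chooses $x_t\in\prod_i[L_i,U_i]$, possibly at random and with knowledge of the past. Simultaneously the learner draws an arm $I_t$, and then sees only $x_t(I_t)$. The regret against arm $i$ is
$$R_{T,i}=\mathbb E\sum_{t=1}^T\big(x_t(i)-x_t(I_t)\big).$$
A target vector $B\in(0,\infty)^K$ is *achievable* if some policy has $R_{T,i}\le B_i$ for all $i$ and all adversaries. The minimax regret $R_T^*$ is the infimum of the $b$ for which $(b,\dots,b)$ is achievable. All implicit constants are universal.

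Following [1], we consider two models. In `MSBandit-U`, every $L_i$ is zero. In `MSBandit-LU`, the intervals are arbitrary. There we shift them so that $\max_iL_i=0$ and discard the dominated arms with $U_i<0$. In both models we write
$$l_i=-L_i,\qquad w_i=U_i+l_i,\qquad \delta_i=B_i/T,\qquad \alpha_i=U_i/B_i .$$

We make two reductions.

- Rounding each positive $U_i$ up to a power of two gives a box between the original box and twice that box. Achievable targets change by at most a factor of two. Except in Theorem 4 and Lemma 2, we assume this has been done.
- Call arm $i$ *essential* if $U_i>\delta_i$. In `MSBandit-U` every policy meets the targets of the other arms, so the algorithm ignores them.

### 2.2 The state-of-the-art results

Bubeck, Devanur, Huang and Niazadeh [2] introduced multi-scale bandits. They obtained regret $\tilde O(U_iT^{2/3}K^{1/3})$ against all arms simultaneously, and $\tilde O(U_{i^*}\sqrt{KT})$ against the best arm $i^*$. As minimax bounds, neither improves on the uniform rate $O(U_1\sqrt{KT})$ of [3].

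Lattimore [4] found the frontier for stochastic bandits with a common scale. It is essentially $B_i\ge\min\{T,\sum_{j\ne i}T/B_j\}$. His adversarial upper bound loses a logarithm. The results of [1] require full information.

### 2.3 Admissible targets

In this subsection only essential arms are counted. Let $W_j$ be the set of values $u\in(\delta_j,U_j]$ that equal $U_i$ for some $i\ne j$. For $u\in W_j$, put
$$\beta_j(u)=\min\{B_i: i\ne j,\ U_i=u\},\qquad M_j(u)=\max\{B_j,\beta_j(u)\}.$$

**Definition 1.** The vector $B$ is *admissible* if
$$Tu\sum_{j\ne i:\ U_j\ge u,\ B_j\ge B_i}\frac{U_j}{B_j}\le B_i\qquad\text{for all } i \text{ and } 0<u\le U_i,\tag{A}$$
$$\sum_{u\in W_j}\frac{M_j(u)}{B_j}\exp\Big(-\frac{\beta_j(u)M_j(u)}{TuU_j}\Big)\le\frac1e\qquad\text{for all } j,\tag{B}$$
$$\sum_{u\in W_j}\exp\Big(-\frac{\beta_j(u)B_j}{Tu^2}\Big)\le\frac1e\qquad\text{for all } j.\tag{C}$$

Each condition is preserved when $B$ is multiplied by a number $\lambda\ge1$.

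Condition (A) is an exploration budget. When the best mean is about $u$, arm $j$ can have variance of order $uU_j$. Ruling out an advantage $\delta_j$ for it then costs about $TuU_j/B_j$. Conditions (B) and (C) arise because the adversary can raise the reward level one scale at a time. In (B) the noise comes from the large arm $j$, and in (C) it comes from the smaller arms.

## 3 THE HLINK ALGORITHM

Assume that all arms are essential and that $B$ is admissible.

### 3.1 Grouping the arms

Call arm $j$ *ordinary* if $B_j\ge U_j\sqrt T$, and *favoured* otherwise. Define
$$\sigma(u)=\sum_{j\text{ ordinary},\ U_j\ge u}\alpha_j,\qquad \xi_i(u)=\delta_i+(u-U_i)^+,\qquad \nu_{ij}=\max\{\delta_j,\min\{U_i,U_j\}\}.$$

**Lemma 1.**

(a) At most one arm is favoured. If it exists, we call it $s$.

(b) For all $u\ge0$ and all $i$, we have $\sigma(u)\le2$ and $u\sigma(u)\le2\xi_i(u)$.

(c) For $i\ne s$, put $M_i=M_s(U_i)$ if $U_i\in W_s$, and $M_i=B_s$ otherwise. Then $U_s/M_i\le1$ and $uU_s/M_i\le\xi_i(u)$ for all $u\ge0$.

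Partition the ordinary arms into *groups* $G=\{j:a_G/2<\sigma(U_j)\le a_G\}$, where the $a_G$ are distinct powers of two. Each group consists of all ordinary arms whose ranges lie in some interval. Put
$$\hat\alpha_G=\max_{j\in G}\alpha_j,\qquad y_G=\max_{j\in G}\frac{\alpha_j\min\{U_j,U_s\}}{\delta_s}.$$
A group is *inner* if all its ranges lie in $W_s$. Let $\eta_G=y_G$ for inner groups and $\eta_G=1$ for the others.

Let $S_j=\{i:U_i\le\delta_j\}$. Partition the arms other than $s$ into *$s$-classes*: the set $S_s$, one class for each range in $W_s$, and the set $\{i:U_i>U_s\}$. On such a class $S$, the numbers $M_i$ and $\nu_{is}$ take constant values $M_S$ and $\nu_S$. If no arm is favoured, omit everything that involves $s$.

### 3.2 The potential

Let $\phi(a,b)=(a+b)\log(a+b)-a\log a-b\log b$. This function is symmetric, nonnegative, concave and homogeneous of degree one.

For $p\in\mathbb R_+^K$, write $b_i=B_ip_i$, $p(S)=\sum_{i\in S}p_i$ and $b(G)=\sum_{i\in G}b_i$. Set $\kappa=2560$ and define the *capped link*
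$$\psi_j(S)=\min\big\{(\kappa+2)b_j,\ \phi(b_j,U_jp(S))\big\}.$$
The potential $\Phi(p)$ is the sum of the following *links*:

1. $\psi_j(S_j)$, for every arm $j$;
2. $\phi(b_j,\ \alpha_jb(G)/a_G)$, for every group $G$ and every $j\in G$;
3. $\phi(b(G),\ T\hat\alpha_GU_ip_i)$, for every group $G$ and every ordinary arm $i$;
4. $\phi(\eta_Gb(G),\ y_Gb_s)$, for every group $G$;
5. $\phi(M_Sp_s,\ T\nu_SU_sp(S)/M_S)$, for every $s$-class $S\ne S_s$.

### 3.3 The decision rule

The algorithm maintains a reserve vector in the convex set
$$\mathcal R=\{\rho:\langle\rho,p\rangle\ge\kappa\Phi(p)\text{ for all }p\in\mathbb R_+^K\}\subseteq\mathbb R_+^K .$$
The rule is a form of exploration by optimization [5, 6].

**Algorithm 1 (`HLink`).** Start with $\rho=\kappa C_0B$, where $C_0$ is the constant in Proposition 1. In each round:

1. Find a distribution $q$ and vectors $\rho^{j,0},\rho^{j,1}\in\mathcal R$ such that, for every arm $i$ and every reward vector $x$,
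$$x(i)+\sum_jq_j\Big(-x(j)+\frac{x(j)+l_j}{w_j}\rho_i^{j,1}+\frac{U_j-x(j)}{w_j}\rho_i^{j,0}\Big)\le\rho_i+2\delta_i.\tag{1}$$
2. Draw $j\sim q$ and observe $x_t(j)$.
3. Replace $\rho$ by $\rho^{j,1}$ with probability $(x_t(j)+l_j)/w_j$, and by $\rho^{j,0}$ otherwise.

Step 1 is a convex feasibility problem in the $O(K^2)$ variables $q_j$, $q_j\rho^{j,0}$ and $q_j\rho^{j,1}$.

## 4 REGRET ANALYSIS FOR MSBANDIT-U

### 4.1 Main results and remarks

All proofs are in the appendix. The upper bound rests on two propositions.

**Proposition 1 (Size of the potential).** There is a universal $C_0$ such that $\Phi(p)\le C_0\langle B,p\rangle$ for all $p\in\mathbb R_+^K$.

A *belief* consists of a distribution $p$ on the arms and numbers $\theta_{ij}\in[0,1]$. It describes one round in which the comparator is $i\sim p$, and arm $j$ then pays $U_j$ with probability $\theta_{ij}$ and $-l_j$ otherwise. Define
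$$m_{ij}=w_j\theta_{ij}-l_j,\qquad m_j=\sum_ip_im_{ij},\qquad p^{j,1}=(p_i\theta_{ij})_i,\qquad p^{j,0}=p-p^{j,1}.$$
The *drop* of the potential when arm $j$ is pulled is $\mathcal I_j=\Phi(p)-\Phi(p^{j,0})-\Phi(p^{j,1})\ge0$.

**Proposition 2 (One round).** For every belief there is a distribution $q$ such that
$$\sum_ip_im_{ii}-\sum_jq_jm_j\le\sum_ip_i\delta_i+\kappa\sum_jq_j\mathcal I_j .$$

**Theorem 1 (Upper bound).** If $B$ is admissible, then `HLink` is well defined and has $R_{T,i}=O(B_i)$ for every $i$.

**Theorem 2 (Lower bound).** There is a universal $C$ such that $CB$ is admissible whenever $B$ is achievable.

**Remark 1 (No favoured arm).** The proof of Theorem 1 uses (B) and (C) only when some arm is favoured. The proof that (A) is necessary uses only i.i.d. rewards. Hence, among targets with $B_i\ge U_i\sqrt T$ for all $i$, condition (A) alone describes the frontier, for stochastic, oblivious and adaptive adversaries alike.

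**Remark 2 (Oblivious adversaries).** For general targets, parts of the lower bound use adaptivity. The proof also shows that if $B$ is achievable against i.i.d. rewards, then a multiple $O(\sqrt{\log\log(T+2)})\,B$ is admissible. So the frontiers for the three kinds of adversary always agree up to this factor.

### 4.2 Examples on the cost of many scales

**Example 1.** Let $m$ be large and $T=64^m$. Consider two instances.

- Take arms with range $2^k$ and target $2^{k+m}\sqrt T$ for $1\le k\le m$. Add an arm $s$ with range $8^m$ and target $4^m\sqrt T$.
- Take arms with range $2^k$ and target $4^k\sqrt T$ for $m<k\le2m$. Add an arm $s$ with range $4^m$ and target $\sqrt T$.

In both instances $2B$ satisfies (A). In the first, the sum (B) for arm $s$ has $m$ terms equal to $1/e$. In the second, the sum (C) does. By Theorem 2, $\lambda B$ is achievable only if $\lambda=\Omega(\sqrt{\log m})=\Omega(\sqrt{\log\log T})$. Thus the natural multi-scale version of Lattimore's inequality does not describe the frontier.

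## 5 NON-UNIFORM UPPER AND LOWER BOUNDS

For `MSBandit-LU` we need one more condition:
$$\sum_j\alpha_jl_j\le\min_i\delta_i,\qquad\text{and}\qquad\alpha_j\le1\text{ whenever }l_j>0.\tag{F}$$
We also add to $\Phi$ one *floor link* for each arm with $l_j>0$. With $S=[K]\setminus\{j\}$, this link is $\psi_j(S)$ if $l_j\le\delta_j$, and $\phi(b_j,T\alpha_jl_jp(S))$ otherwise.

**Theorem 3 (Frontier).** Suppose that all arms are essential and that $B$ is admissible and satisfies (F). Then `HLink` has $R_{T,i}=O(B_i)$ for all $i$. If no arm is favoured, (A) and (F) suffice.

Conversely, let $B$ be achievable, with $U_i\ge16000\,\delta_i$ for all $i$. Suppose the smallest target is shared by two arms or belongs to an arm with $l_i=0$. Then a universal multiple of $B$ is admissible and satisfies (F).

The minimax regret needs no extra hypothesis. Sort the arms so that $U_1\ge\dots\ge U_K$, and put $U_{K+1}=0$. Taking empty sums and maxima to be zero, define
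$$V_n=\sum_{j\le n}U_jl_j+\max_{2\le k\le n}U_k\sum_{j\le k}U_j .$$

**Theorem 4 (Minimax regret).** For all intervals and all $T$, we have $R_T^*=\Theta(\mathcal F)$, where
$$\mathcal F=\min\Big\{T(U_2+l_1),\ \min_{0\le n\le K}\big(TU_{n+1}+\sqrt{TV_n}\big)\Big\}.$$
The lower bound holds already for i.i.d. rewards.

For large $T$ we have $\mathcal F=\sqrt{TV_K}$. To obtain the formula in §1.1, let $Q=\max_{k\ge2}kU_k^2$. Since $U_j\le\sqrt{Q/j}$ for $j\ge2$, the maximum in $V_K$ lies between $\max\{U_1U_2,Q\}$ and $U_1U_2+2Q$.

**Example 2.** For the ranges $[0,k^{-1/2}]$, $1\le k\le K$, the minimax regret is $\Theta(\sqrt T)$ however many arms there are. For one range $[0,U]$ with $U\ge1$ and $K-1$ ranges $[0,1]$, as in Example 1 of [1], it is $\Theta(\min\{T,\sqrt{T(U+K)}\})$.

**Example 3.** Take symmetric ranges $[-c_i,c_i]$ and targets $B_i=\lambda c_i$. After the shift, $U_i=c_i+c_{\min}$ and $l_i=c_i-c_{\min}$. By Theorem 3, for large $T$ the least achievable $\lambda$ is $\Theta\big(\sqrt{T\sum_jc_j/c_{\min}}\big)$, for every choice of ranges. The bound of [2] is $\tilde O(\sqrt{TKc_{\max}/c_{\min}})$.

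## 6 RELATED WORK

*Ranges and frontiers.* Foster, Kale, Mohri and Sridharan [7] use multi-scale experts for model selection. Cesa-Bianchi and Shamir [8] study bandit regret in terms of the effective loss range. Koolen [9] studies the regret frontier under full information.

*Techniques.* The idea of arranging multi-scale actions in a hierarchy comes from [1]. Trading regret against information is due to Russo and Van Roy [10], and its conversion into an adversarial algorithm follows [5, 6]. The Cauchy–Schwarz step in §A.3 is the usual flow bound for effective resistance. Lemma 2 adapts the change-of-measure arguments of [4, 11]. Adversaries that change the rewards in response to exploration also appear in the lower bounds of Marinov and Zimmert [12].

## 7 CONCLUDING REMARKS

We determined the adaptive regret frontier for nonnegative multi-scale rewards, and the minimax regret for arbitrary intervals. Two questions remain open. First, we do not know whether the sums over scales in (B) and (C) are needed against oblivious adversaries. Second, Theorem 3 does not cover all targets for general intervals. In particular, its converse excludes a unique smallest target on an arm with $l_i>0$.

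## A SUPPLEMENTARY PROOFS

Sections A.1–A.4 treat both models. They assume that all arms are essential and that $B$ is admissible and satisfies (F), which is vacuous in `MSBandit-U`. By the *exponent* of a term $e^{-X}$ we mean $X$.

### A.1 A proof of Lemma 1

For $i\ne j$ with $U_i\le U_j$, we claim that
$$TU_iU_j\le B_i\max\{B_i,B_j\}.\tag{2}$$
If $B_i\le B_j$, this is one term of (A). Otherwise $U_i>\delta_i>\delta_j$, so $U_i\in W_j$. Then (2) holds because every exponent in (B) is at least 1.

(a) Two favoured arms would violate (2).

(b) Let $0<u\le U_i$, and let $i^*$ have the smallest target among the arms with range at least $u$. Apply (A) to $i^*$. If $i^*$ is ordinary, add the inequality $Tu\alpha_{i^*}\le B_{i^*}$. This gives $u\sigma(u)\le2\delta_{i^*}\le2\delta_i$.

Taking $u=U_i$ to be the smallest range shows that $\sigma\le2$ everywhere. For $u>U_i$, use $u\sigma(u)\le U_i\sigma(U_i)+2(u-U_i)$.

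(c) We claim that $U_iU_s/M_i\le\delta_i$.

- If $U_i\in W_s$, this holds because the exponent in (B) is at least 1.
- If $U_i\le\delta_s$, then $B_i<B_s$, and (2) applies.
- If $U_i>U_s$, then $B_s^2<TU_sU_i\le B_s\max\{B_s,B_i\}$, so $TU_sU_i\le B_sB_i$.

Both assertions now follow from $\delta_i<U_i$ and $u\le U_i+(u-U_i)^+$. ∎

### A.2 A proof of Proposition 1

For every $v\in(0,1)$ we have $\phi(a,b)\le-a\log v-b\log(1-v)$. Taking $v=1-\exp(-e^{-t})\ge e^{-1-t}$ gives
$$\phi(a,b)\le(1+t)a+e^{-t}b\qquad(t\ge0).\tag{3}$$
Let $\bar B=\sum_ib_i$. The capped links sum to $O(\bar B)$ by their caps. By (3) with $t=0$, so do the links of type 2, since $\sum_{j\in G}\alpha_j\le a_G$. The same holds for the uncapped floor links, by (F).

*Type 3.* Put $z_i=\sqrt T\alpha_i\le1$ and $\tau_G=\sqrt Ta_G$. Lemma 1(b) gives $T\alpha_j\sigma(U_j)\le2$. Hence $\sqrt T\hat\alpha_G\le\min\{\tau_G,4/\tau_G\}$. The $\tau_G$ differ by powers of two, so
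$$\sum_G\sqrt T\hat\alpha_G=O(1),\qquad\sum_{i\text{ ordinary}}z_i^3\le\sum_G\tau_G\min\{\tau_G,4/\tau_G\}^2=O(1).$$
By (3) with $t=3\log(1/z_i)$, the link $(G,i)$ is at most $2\sqrt T\hat\alpha_Gb_i+z_i^3b(G)$. These bounds sum to $O(\bar B)$.

*Type 4.* Lemma 1(b) gives $y_G\le2$. For an inner group, (3) with $t=1/y_G$ bounds the link by $3b(G)+2e^{-1/y_G}b_s$. Here $1/y_G$ is the exponent in (C), for arm $s$, at one of the ranges of $G$. So these links sum to $O(\bar B)$.

For any other group the link is at most $b(G)+y_Gb_s$. There are three cases.

- The groups with all ranges above $U_s$ have $\sum y_G\le U_s\sigma(U_s)/\delta_s\le2$.
- The groups with all ranges at most $\delta_s$ have $y_G\le\max_{j\in G}U_j/\delta_s$. These values sum to at most 2.
- At most two groups remain, because groups are intervals of ranges.

*Type 5.* For the class $S$ with range $u\in W_s$, apply (3) with $t\ge1$ equal to the exponent in (B). The link is at most $2\beta_s(u)p(S)+e^{-t}M_Sp_s$. By (B), these bounds sum to at most $3\bar B$.

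For the class above $U_s$, §A.1 gives $T\alpha_sU_s\le B_i$ for each of its members. So its link is at most $\bar B$. ∎

### A.3 A proof of Proposition 2

By continuity we may assume that all $p_i>0$. Let $\mu=\max_jm_j$. It is nonnegative, because some arm has $l_j=0$. Call $j$ *live* if $U_j>\mu$, and put
$$\Delta_j=(m_{jj}-\mu)^+,\quad g_j=\mu-m_j,\quad D_j=\Delta_j+g_j,\quad h_j=\mu+l_j\ge g_j,\quad\bar\xi=\sum_ip_i\xi_i(\mu).$$

**Part I: Define exploration rates.** For each live arm $j$, define $\gamma_j$ as follows.

(i) If $l_j>\mu$, let $\gamma_j=\alpha_j+p_j\delta_j/\max\{l_j,\delta_j\}$.

(ii) If $l_j\le\mu$ and $j\in G$, let
$$\gamma_j=2\alpha_j+\frac{a_Gb_j}{b(G)}+p_j\sum_i\frac{p_i\delta_j}{\nu_{ij}}+\mathbf 1[G\text{ inner}]\,\frac{p_s\delta_s}{U_j}\cdot\frac{b_j}{b(G)}.$$

(iii) If $l_j\le\mu$ and $j=s$, let
$$\gamma_s=\sum_{i\ne s}p_i\Big(\frac{U_s}{M_i}+\frac{p_sM_i}{T\nu_{is}}\Big).$$

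We claim that
$$\sum_{j\text{ live}}\gamma_j\le21,\qquad\sum_{j\text{ live}}\gamma_jh_j\le40\bar\xi.\tag{4}$$

In case (i), $h_j\le2l_j$. By (F) and Lemma 1(b), these arms contribute at most $4$ and $4\bar\xi$ to the two sums.

In the other cases $h_j\le2\mu$, and $\mu\le\nu_{ij}+(\mu-U_i)^+$ for every $i$. Sum the terms of (ii) over the live arms.

- The first two terms total at most $6\sigma(\mu)$, since the relevant $a_G$ are distinct powers of two below $2\sigma(\mu)$.
- The third terms total at most 1. Multiplied by $\mu$, they total at most $\bar\xi$.
- The fourth terms total at most $2p_s\delta_s/\max\{\mu,\delta_s\}$, since different groups have different ranges.

By Lemma 1(b), case (ii) contributes at most $15$ and $30\bar\xi$.

In case (iii), $M_i/T\le\nu_{is}$ and $M_i/T\le\delta_s+\delta_i$. Together with Lemma 1(c), this gives $\gamma_s\le2$ and $\mu\gamma_s\le3\bar\xi$. This proves (4).

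**Part II: Bound the drop from below.** We show that every live arm with $p_j\Delta_j>2\gamma_jh_j/\kappa$ satisfies
$$p_j\Delta_jD_j\le32\gamma_j(h_j+\Delta_j)\mathcal I_j.\tag{5}$$

Every link has a nonnegative drop, and the drops add up to $\mathcal I_j$. Consider a link $\phi(a,b)$, where $a$ and $b$ are linear forms in $p$. Its two ends have success probabilities $\theta_a=a(p^{j,1})/a(p)$ and $\theta_b=b(p^{j,1})/b(p)$. Let
$$H^2(\theta,\theta')=(\sqrt\theta-\sqrt{\theta'})^2+(\sqrt{1-\theta}-\sqrt{1-\theta'})^2,\qquad\bar\theta=\frac{a\theta_a+b\theta_b}{a+b}.$$
Since $\mathrm{kl}\ge H^2$ and $H$ is a metric, the drop of this link is
$$a\,\mathrm{kl}(\theta_a,\bar\theta)+b\,\mathrm{kl}(\theta_b,\bar\theta)\ge\frac{H^2(\theta_a,\theta_b)}{1/a+1/b}.\tag{6}$$
We call $1/a+1/b$ the *resistance* of the link.

Write $\theta=\theta_{jj}$, so that $w_j\theta=h_j+\Delta_j$. For a set $S$, write $\theta_S=\sum_{i\in S}p_i\theta_{ij}/p(S)$.

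*Case 1: $l_j\le\max\{\mu,\delta_j\}$.* Here $w_j\le2U_j$. Partition the arms other than $j$ into sets $S$, each joined to $j$ by a path of links:

- In case (i), use a single set and the floor link.
- In case (ii), join $S_j$ by its capped link. Join every other arm separately, by the link from $j$ to $G$ followed by a link of type 3 or 4.
- In case (iii), use the $s$-classes and their links.

Send flow $p(S)$ along the path to $S$. Let $r$ be the sum, over links, of squared flow times resistance. A capped link is given the resistance of its $\phi$-term. Substituting $p_jU_j=\alpha_jb_j$ gives
$$p_jU_jr\le\gamma_j.$$
Cases (i) and (iii) are immediate. In case (ii), the contributions to $p_jU_jr$ are bounded as follows.

| Link | Contribution at most |
|---|---|
| capped link | $(\alpha_j+p_j)\,p(S_j)$ |
| $j$ to $G$ | $\alpha_j+a_Gb_j/b(G)$ |
| $G$ to $s$, when $G$ is inner | $p_s(\delta_s/U_j)\,b_j/b(G)+p_jp_s\delta_j/\nu_{sj}$ |
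| $G$ to $i\notin S_j$, otherwise | $\alpha_jp_i+p_jp_i\delta_j/\nu_{ij}$ |

Now $D_j=w_j\sum_Sp(S)(\theta-\theta_S)$ and $\theta-\theta_S\le2\sqrt\theta\,H(\theta,\theta_S)$. Ignoring the cap for a moment, the triangle inequality, (6) and Cauchy–Schwarz give $D_j\le2w_j\sqrt{\theta r\mathcal I_j}$.

It remains to treat the capped link, to a set $S$. If its minimum at $p$ is attained by $\phi$, its drop is at least that of $\phi$, and nothing changes. Otherwise, bound the link by the cap at $p^{j,0}$ and by (3) with $t=0$ at $p^{j,1}$. Its drop is then at least
$$(\kappa+1)b_j\theta-U_jp(S)\theta_S.$$

- If this is at least $b_j\theta$, then $\theta-\theta_S\le\theta\le\sqrt{\theta\cdot\text{drop}/b_j}$. This is all that the argument above needs.
- If not, then $\kappa b_j\theta<U_jp(S)\theta_S$. Since $w_jp(S)\theta_S\le m_j+l_j\le h_j$, the set $S$ contributes at most $p(S)\alpha_jh_j/\kappa\le\gamma_jh_j/\kappa$ to $p_jD_j$.

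In all cases,
$$p_jD_j\le\gamma_jh_j/\kappa+\sqrt{8p_j\gamma_j(h_j+\Delta_j)\mathcal I_j}.$$
The first term on the right is at most $p_jD_j/2$, and $\Delta_j\le D_j$. This gives (5).

*Case 2: $l_j>\max\{\mu,\delta_j\}$.* Use the floor link, with $S=[K]\setminus\{j\}$. We have $D_j=w_jp(S)(\theta-\theta_S)>0$, and
$$H^2(\theta,\theta_S)\ge(\theta-\theta_S)^2\Big(\frac1{4\theta}+\frac1{4(1-\theta_S)}\Big)\ge\frac{(\theta-\theta_S)^2}{4\theta(1-\theta_S)}.$$
Since $\Delta_j\le U_j$, we also have
$$w_jp(S)(1-\theta_S)\le U_j-m_j\le U_j+g_j\le U_jD_j/\Delta_j.$$
Hence $\Delta_jD_j\le4U_j(h_j+\Delta_j)\,p(S)H^2$. By (6), $p_jU_j\,p(S)H^2\le\gamma_j\mathcal I_j$, and (5) follows.

**Part III: Choose the distribution.** Let $\epsilon=32/\kappa=1/80$. Give each live arm with $p_j\Delta_j>2\epsilon\gamma_jh_j$ the mass
$$q_j=\epsilon\gamma_j\frac{h_j+\Delta_j}{D_j}\le\frac{p_j}2+\epsilon\gamma_j.$$
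By (4), these masses sum to less than 1. Put the remaining mass on an arm with mean $\mu$.

For each of these explored arms, (5) gives $\kappa q_j\mathcal I_j\ge p_j\Delta_j$, and $g_j\le h_j$ gives $q_jg_j\le\epsilon\gamma_jh_j$. Every other live arm has $p_j\Delta_j\le2\epsilon\gamma_jh_j$. Therefore
$$\sum_ip_i(m_{ii}-\mu)+\sum_jq_j(g_j-\kappa\mathcal I_j)\le2\epsilon\sum_{j\text{ live}}\gamma_jh_j-\sum_ip_i(\mu-U_i)^+ .$$
By (4), the right side is at most $\sum_ip_i\delta_i$. ∎

### A.4 A proof of Theorem 1 and the first part of Theorem 3

The initial reserve lies in $\mathcal R$ by Proposition 1. Suppose that (1) is infeasible for some $\rho\in\mathcal R$.

The constraints are affine in $x$, so only the vertices of the box matter. They are also affine in $(q_j,q_j\rho^{j,0},q_j\rho^{j,1})$, which range over a convex set. By separation, there is a distribution on pairs $(i,x)$ under which the expected left side of (1) is at least the expected right side, for every choice of the variables. This distribution defines a belief.

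The function $\kappa\Phi$ is continuous, concave and homogeneous, so it is the infimum of its linear majorants. Take $q$ from Proposition 2, and take the infimum over the new reserves. The expected left side becomes
$$\sum_ip_im_{ii}-\sum_jq_jm_j+\kappa\Phi(p)-\kappa\sum_jq_j\mathcal I_j\le\langle\rho+\delta,p\rangle<\langle\rho+2\delta,p\rangle.$$
This is a contradiction, so the algorithm is well defined.

Take expectations in (1) and sum over the rounds. Since reserves are nonnegative, $R_{T,i}\le(\kappa C_0+2)B_i$. ∎

### A.5 Proof of the lower bounds

We use the chain rule for KL divergence, Pinsker's inequality and two standard bounds. First, for laws on $\{-l,U\}$ with means $m$ and $m'$, the $\chi^2$ bound gives
$$\mathrm{KL}\le\frac{(m-m')^2}{(U-m')(m'+l)}.\tag{7}$$
Second, for any event $E$, data processing gives
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2.\tag{8}$$

**Lemma 2.** Suppose a policy achieves $B$ against all i.i.d. rewards. Fix $i$ and $u\in[0,U_i]$. Let $J$ be a set of arms $j\ne i$ with $B_j\ge B_i$ and $U_j\ge\max\{u,16000\,\delta_j\}$. Then
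$$\sum_{j\in J}T(u+l_j)\min\{1,\alpha_j/1000\}\le400B_i .$$

*Proof.* Put $d_j=1000\delta_j$, $h_j=u/2+l_j$ and $g_j=\min\{d_j,h_j\}$. Let arm $i$ pay $u/2$. Let each $j\in J$ pay $-l_j$ or $U_j$, with mean $u/2-g_j$. Let all other arms pay 0. Write $N_j$ for the number of pulls of $j$.

If the mean of $j$ alone is raised to $u/2+4d_j\le3U_j/4$, its target forces at least $3T/4$ expected pulls. So in the original environment, either $\mathbb EN_j>T/4$, or the two environments are at total variation distance at least $1/2$. In the second case, Pinsker's inequality and (7) give $\mathbb EN_j\ge U_j(h_j+4d_j)/(200d_j^2)$.

Since $g_j(h_j+4d_j)\ge d_jh_j$, we obtain
$$B_i\ge\sum_{j\in J}g_j\mathbb EN_j\ge\frac1{400}\sum_{j\in J}\min\Big\{Td_j,\ T(u+l_j),\ \frac{U_j(u+l_j)}{d_j}\Big\}.$$
The first entry exceeds $400B_i$, so it is never the minimum. ∎

**Proof of Theorem 2.** We first check (A) for $16000B$. Given $i$, $u$ and the index set $J$ in (A), raise $u$ to the smallest range in $J\cup\{i\}$. Then $Tu>16000B_i$, so every minimum in Lemma 2 equals $\alpha_j/1000$. Thus $Tu\sum_{j\in J}\alpha_j\le4\cdot10^5B_i$, which suffices.

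Replacing $B$ by $16000B$, we may assume that $B$ is achievable and satisfies (A). We prove (B) and (C) for $\lambda B$, where $\lambda\ge80$ is a large universal constant.

Fix $j$, and write $\beta=\beta_j(u)$ and $M=M_j(u)$. Only scales $u\in W_j$ with $Tu>80M$ can remain after scaling, so consider only these. Put
$$X_u=\frac{\beta M}{TuU_j},\qquad Y_u=\frac{\beta B_j}{Tu^2}.$$

Call a family of numbers *sparse* if, for universal $c,C>0$, all its members are at least $c$ and, for every $X$, at most $e^{CX}$ of them are at most $X$. The $n$-th smallest member of such a family is at least $\max\{c,(\log n)/C\}$. Hence the sum of $e^{-tX}$ over the family tends to zero, uniformly, as $t\to\infty$.

Scaling $B$ by $\lambda$ multiplies all exponents by $\lambda^2$. It therefore suffices to show that $M/B_j\le e^{O(X_u)}$ and that each of the three families below is sparse.

In the environments that follow, playing *at level $u$* means that every arm $i$, except one designated noisy arm, pays $\min\{U_i,u/2\}$. If the noisy arm is $j$, it pays $0$ or $U_j$ with mean $u/2\pm\Delta$, where $\Delta\le u/4$. By (7), the divergence from the minus law to the plus law is at most $32\Delta^2/(uU_j)$ per pull.

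**Part I: The exponents $X_u$ with $\beta>B_j$.** Play at level $u$ throughout, with noisy arm $j$ and $\Delta=8\beta/T$. Let $E$ be the event that $j$ is pulled fewer than $T/2$ times.

The target $\beta$ forces $P_-(E)\ge3/4$. The target $B_j$ forces $P_+(E)\le B_j/(4\beta)$. The total divergence is at most $2048X_u$, so (8) gives
$$\log(4\beta/B_j)\le8192X_u.$$
This bounds $M/B_j$ as required, and shows that $X_u\ge c$. If $X_u\le X$, then $B_j<\beta\le B_je^{O(X)}$. Since $u=\beta^2/(TU_jX_u)$ is a power of two, it can take only $O(X)$ values.

**Part II: The exponents $X_u$ with $\beta\le B_j$.** These are at least 1 by (A). Among the scales with $X_u\le X$, keep every $\lceil\log_2(10X)\rceil$-th one. This leaves scales $u_1<\dots<u_m$, with arms $i_k$ of range $u_k$ whose targets $\beta_k=\beta_j(u_k)$ satisfy $\beta_{k+1}\ge10\beta_k$. It suffices to show that $m\le e^{O(X)}$.

Let $\Delta=20B_j/T$. Since $X_{u_k}\ge1$, we have $\beta_k\ge U_j\ge\Delta$. Put $n_k=\lceil8\beta_k/\Delta\rceil\le9\beta_k/\Delta$. Then
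$$\sum_{k'<k}\Delta n_{k'}\le\beta_k,\qquad\sum_kn_k\le T/2.$$

Play proceeds in stages. Stage $k$ is at level $u_k$ with noisy arm $j$, and ends at the $n_k$-th pull of $j$ within that stage. After the last stage all rewards are zero. Let $E_k$ be the event that exactly $k-1$ stages are completed by round $T$.

In environment $P_+$ the sign is always plus. On each $E_k$, at least $T/2$ rounds are spent on arms worse than $j$ by at least $\Delta$. So the target $B_j$ forces $\sum_{k\le m}P_+(E_k)\le1/10$.

Environment $P_k$ agrees with $P_+$ before stage $k$, uses the minus sign in stage $k$, and pays zero afterwards. The learner's expected gain over $i_k$ in the earlier stages is at most $\beta_k$. Hence it makes at most $2\beta_k/\Delta$ expected pulls of $j$ in stage $k$, and completes that stage with probability at most $1/4$. It completes the first $k-1$ stages with probability at least $9/10$. Thus $P_k(E_k)\ge1/2$.

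Up to the end of stage $k$, the divergence from $P_k$ to $P_+$ is at most $32n_k\Delta^2/(u_kU_j)\le5760X$. By (8), $P_+(E_k)\ge\frac14e^{-11520X}$. Summing over $k$ gives $m\le e^{O(X)}$.

**Part III: The exponents $Y_u$.** If $\beta\ge B_j$, then (A) gives $Y_u\ge1$. If $\beta<B_j$, then $Y_u=X_uU_j/u\ge U_j/u\ge1$, so at most $1+\log_2Y$ such scales have $Y_u\le Y$. In both cases $Tu^2\le\beta B_j<TuB_j$, and therefore
$$B_j/T<u<B_j.\tag{9}$$

Suppose that at least $2m$ scales have $\beta\ge B_j$ and $Y_u\le Y$, where $m=4^N$ and $N\ge3$. It suffices to show that $N=O(Y)$.

Let $u_1<\dots<u_m$ be the smallest of these scales, with arms $i_k$ and targets $\beta_k$ as before. By (9), $u_k\le2^{-m}B_j$. Put
$$\pi_k=\frac{B_j}{m\beta_k}\le\frac1m,\qquad t_0=\Big\lfloor\frac T{4mN}\Big\rfloor.$$
Since $\beta_k<Tu_k$, we have $\pi_kT\ge2^m/m$. It follows that $t_0\ge T/(8mN)$ and $\pi_kt_0\ge1$.

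Stage $k$ is at level $u_k$ with noisy arm $i_k$. It has blocks $r=0,\dots,N-1$, with parameters
$$t_r=4^rt_0,\qquad n_r=\lfloor16^r\pi_kt_0\rfloor\le t_r/2,\qquad\epsilon_r=\frac{4^{-r}}{16\sqrt{\pi_kt_0}}.$$
In block $r$, arm $i_k$ pays $u_k$ with probability $\frac12\pm\epsilon_r$, and 0 otherwise. Let $\Lambda$ be the likelihood ratio, plus over minus, of the rewards observed in the block. The block ends when it has lasted $t_r$ rounds, when $i_k$ has been pulled $n_r$ times, or when $\Lambda\ge2$. At that moment $\Lambda\le4$.

We use the following environments.

- Environment 0 always uses the minus sign. After a block it continues to the next block of the stage, if there is one, with probability $\Lambda/4$. Otherwise the stage ends. The next stage starts only if at most $T/2$ rounds have passed. Outside the stages all rewards are zero.
- Environment $k$ agrees with environment 0 before stage $k$. If that stage starts, it runs all $N$ blocks with the plus sign and then pays zero.

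A stage lasts at most $mt_0\le T/2$ rounds, so no stage is cut off by the horizon.

Continuing with probability $\Lambda/4$ turns the minus law of a block into one quarter of its plus law. By induction, the sub-probability law of the learner's history on reaching block $(k,r)$ in environment 0 is $4^{-r}$ times that in environment $k$. In particular, the stages have expected total length at most $mNt_0\le T/4$ in environment 0. So each stage starts with probability at least $1/2$.

Fix a history at the start of block $(k,r)$, and let $P$ and $Q$ be the plus and minus laws of the block. Their divergence is at most $17n_r\epsilon_r^2\le17/256$. Their total variation distance is therefore at most $1/4$. Also,
$$Q(\Lambda\ge2)\le P(\Lambda\ge2)-Q(\Lambda\ge2)\le1/4.$$
Consequently,
$$P(\text{the block lasts }t_r\text{ rounds})+Q(i_k\text{ is pulled }n_r\text{ times})\ge1/2.\tag{10}$$

Now take the regret against $j$ in environment 0. For each $k$, add $\pi_k$ times the regret against $i_k$ in environment $k$. The total is at most $B_j+\sum_k\pi_k\beta_k=2B_j$.

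In each environment the comparator has the largest mean in every round, so no round contributes negatively. The two events in (10) contribute at least $\pi_k\epsilon_ru_kt_r/2$ and $4^{-r}\epsilon_ru_kn_r$, respectively. Both quantities are at least $u_k\sqrt{\pi_kt_0}/32$. Using $u_k^2\pi_k\ge B_j^2/(mTY)$, we conclude that
$$2B_j\ge\sum_{k,r}\frac{u_k\sqrt{\pi_kt_0}}{128}\ge\frac{B_j}{128}\sqrt{\frac N{8Y}}.$$
Hence $N=O(Y)$, which completes the proof of Theorem 2. ∎

For Remark 2, note that adaptivity was used only to count scales in Parts II and III. The exponents there are at least 1 by (A) alone. By (9), there are at most $1+\log_2T$ of them. A multiplier $O(\sqrt{\log\log(T+2)})$ therefore makes these sums small.

### A.6 Proofs of Theorems 3 and 4

**The converse in Theorem 3.** The adversary may use only nonnegative rewards, so Theorem 2 gives admissibility. Apply Lemma 2 with $i$ an arm of smallest target, $u=\min_jU_j$ and $J=[K]\setminus\{i\}$. Since $Tu\ge16000B_i$, it gives
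$$\sum_{j\ne i}\alpha_j(u+l_j)=O(\delta_i).$$
In particular, $\alpha_j=O(1)$ for $j\ne i$. Either $l_i=0$, or the same bound for a second arm of smallest target covers arm $i$. So a universal multiple of $B$ satisfies (F). ∎

**The lower bound in Theorem 4.** Suppose a policy has regret at most $b$ against every arm for i.i.d. rewards. Let $n$ be the number of arms with $TU_j\ge16000b$. Then $TU_{n+1}=O(b)$, which settles the case $n=0$.

If $n=1$, apply Lemma 2 with $i=2$, $u=U_2$ and $J=\{1\}$. It gives either $T(U_2+l_1)=O(b)$ or $TV_1=O(b^2)$.

If $n\ge2$, then for each $2\le k\le n$ and $i\in\{1,2\}$, apply it with $u=U_k$ and $J=[k]\setminus\{i\}$. This gives $T\sum_{j\le k}U_j(U_k+l_j)=O(b^2)$, and hence $TV_n=O(b^2)$.

In every case $\mathcal F=O(b)$.

**The upper bound in Theorem 4.** Always playing arm 1 has regret at most $T(U_2+l_1)$. So assume that
$$\mathcal F=TU_{n+1}+\sqrt{TV_n}<T(U_2+l_1).$$
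Let $o$ be an arm with $l_o=0$. Put $b=16\mathcal F$ and $\delta=b/T$. Let $n'\le n$ be the number of arms with $U_j>\delta$. If $n'=0$, always playing $o$ has regret at most $b$. Assume from now on that $n'\ge1$.

We have $U_1\le\mathcal F$. For $n\ge2$ this follows from $\mathcal F^2\ge TU_1(U_2+l_1)$. For $n=1$ the displayed inequality gives $U_1<Tl_1$, so $U_1\le\sqrt{TU_1l_1}\le\mathcal F$.

Keep arms $1,\dots,n'$ and round their upper bounds up to powers of two $\tilde U_j$. If $o>n'$, also keep $o$, listed last, and let $\tilde U_o$ be the least power of two above $\delta$. For every $k\ge2$ in this list,
$$T\tilde U_k\sum_{j\le k}\tilde U_j\le b^2/2.\tag{11}$$
Indeed, for $k\le n'$ the left side is at most $4\mathcal F^2$. For the added arm it is at most $8\mathcal F^2$ if $n'\ge2$, and at most $8bU_1$ if $n'=1$.

Give every kept arm the target $b$. All these arms are essential, and the four conditions hold:

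- Condition (A) follows from (11).
- By (11), the exponents in (B) are at least 2, and they at least double from one scale to the next smaller one. The sum is thus at most $e^{-2}+e^{-4}+\dots<1/e$.
- The exponents in (C) are no smaller than those in (B).
- Condition (F) follows from $T\sum_j\tilde U_jl_j\le2\mathcal F^2$ and $\tilde U_1\le2\mathcal F$.

By Theorem 3, the regret against each kept arm is $O(b)$. A discarded arm never pays more than $x_t(o)+\delta$, so the regret against it is also $O(b)$. Hence $R_T^*=O(\mathcal F)$. ∎
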